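# Five rates for the cost of Bayesian learning with adjustment costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker optimizes over $n$ stages against a belief $Q$ while outcomes are drawn from $P$. There are finitely many actions and outcomes, and changing action carries a cost, possibly infinite, that obeys the triangle inequality. We study the largest average loss compatible with a relative entropy of at most $H$ between the $n$-stage marginals of $P$ and $Q$. For fixed $H\ge1$, this loss either stays away from zero or is $O(1/\ln n)$, and we characterize the two cases. If some outcome gives all actions the same payoff, then for large $n$ and $1\le H\le n$ the loss has exactly one of the orders $0$, $H/n$, $\sqrt{H/n}$, $\min\{1,H/\ln n\}$ and $1$. All five occur.

*AMS Classification:* 62C10; 62B10; 90C39

*Keywords:* Cost of learning; Relative entropy; Adjustment costs; Irreversibility

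## 1. Introduction

An agent who acts on a belief $Q$ about a process of law $P$ earns less than one who knows $P$. Gossner and Tomala (2008) call the average difference over $n$ stages the cost of learning. If $H$ is the relative entropy between the $n$-stage marginals, they bound this cost by a multiple of $\sqrt{H/n}$, and by a multiple of $H/n$ in smooth decision problems. Their agent chooses afresh at each stage, so a wrong forecast is paid for only once.

The same is true in the related bounds of Merhav and Feder (1998), Lehrer and Smorodinsky (2000) and Frey et al. (2026). Yet many economic decisions are costly or impossible to reverse (Arrow and Fisher, 1974; Dixit, 1989). Online learning provides algorithms with small regret under finite switching costs (Blum and Burch, 2000; Merhav et al., 2002; Cesa-Bianchi et al., 2026). For Bayesian agents in general environments, Hutter (2002) shows that a mixture over a finite or countable class of models is asymptotically optimal whenever some policy is.

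This paper asks what a bound on relative entropy guarantees to a Bayesian whose actions have lasting effects. We consider finite problems with adjustment costs that satisfy the triangle inequality and may be infinite. For each horizon, we take the worst pair $(P,Q)$ of relative entropy at most $H$.

Section 3 shows that the square root bound survives finite adjustment costs. Section 4 treats all problems. For fixed $H\ge 1$, the cost vanishes if and only if the agent can commit in advance to one set of mutually accessible actions, at a total loss bounded over all beliefs and horizons. The cost is then $O(H/\ln n)$.

Section 5 gives the exact order when some outcome is *idle*, meaning that all actions earn the same at it, as in a period without demand. The order is one of
$$0,\qquad H/n,\qquad \sqrt{H/n},\qquad \min\{1,H/\ln n\},\qquad 1 .$$
The logarithmic rate arises when a short-run gain can lure the agent into an irreversible move that is never much better, and sometimes much worse, than the alternative. In such problems a grain of truth still yields a cost $O(n^{-1/2})$, but bounded entropy does not. The condition $H=o(n)$ for a vanishing cost becomes $H=o(\ln n)$. We also show that for almost every payoff function, the order is $0$, $\sqrt{H/n}$ or $1$.

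## 2. Preliminaries

Outcomes $x_1,x_2,\dots$ lie in a finite set $X$ and do not depend on the agent's actions. We write $\omega_t=(x_1,\dots,x_t)$, and $P_n,Q_n$ for the laws of $\omega_n$. In an $n$-stage problem we often specify only these marginals. The relative entropy
$$d(P_n\|Q_n)=\sum_{\omega_n}P(\omega_n)\ln\frac{P(\omega_n)}{Q(\omega_n)}$$
is always assumed finite. Set
$$e_t=\frac12\sum_x|P(x|\omega_{t-1})-Q(x|\omega_{t-1})|,\qquad E_n(P,Q)=\frac1n\sum_{t=1}^n\mathbf E_P\,e_t .$$
Proposition 4 of Gossner and Tomala (2008) states that
$$E_n(P,Q)\le\sqrt{d(P_n\|Q_n)/(2n)}. \tag{1}$$

**Definition 1.** A *problem* consists of a finite set $A$ of actions, an initial action $a_0$, payoffs $\pi:A\times X\to\mathbb R$ and adjustment costs $\kappa:A\times A\to[0,\infty]$ such that, for all $a,b,b'$,
$$\kappa(a,a)=0,\qquad \kappa(a,b')\le\kappa(a,b)+\kappa(b,b'),\qquad \kappa(a_0,a)<\infty .$$

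Let $\|\pi\|=\max|\pi(a,x)|$, and let $D$ be the largest finite value of $\kappa$. The letter $c$ denotes a positive constant that depends only on the problem and may change from line to line.

A strategy $f$ selects $f_t\in A$ as a function of $\omega_{t-1}$, with $f_0=a_0$ and $\kappa(f_{t-1},f_t)<\infty$. It earns
$$u_t(f)=\pi(f_t,x_t)-\kappa(f_{t-1},f_t),\qquad U_n(f)=\sum_{t=1}^nu_t(f).$$
It is *$Q$-optimal* if it maximizes $\mathbf E_QU_n$. The maximum is denoted $V_n^Q$, or $V_n^Q(a)$ when the initial action is $a$.

**Definition 2.** The *cost of learning* and its *worst case* are
$$C_n(P,Q)=\frac1n\max_{g\ Q\text{-optimal}}\big(V_n^P-\mathbf E_PU_n(g)\big),\qquad W_n(H)=\sup_{d(P_n\|Q_n)\le H}C_n(P,Q).$$

For $\kappa=0$, $C_n$ is the cost defined by Gossner and Tomala. In general it is convex in $P$ and lies in $[0,2\|\pi\|+D]$.

We say that $b$ is *reachable* from $a$ if $\kappa(a,b)<\infty$. Mutual reachability partitions $A$ into $N$ *classes*. A class that has been left cannot be entered again, so a play changes class at most $N-1$ times. Let $V_n^Q(K)$ be the value for an agent confined to the class $K$, whose first adjustment is free. Then
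$$V_n^Q(a)\le V_n^Q+D,\qquad V_n^Q(K)\le V_n^Q(a)+D\quad\text{if $K$ is reachable from $a$.} \tag{2}$$

The next lemma lets us prove lower bounds on $W_n(1)$ using any bounded likelihood ratio.

**Lemma 3.** *If $P_n\le kQ_n$ for an integer $k$, there is a pair with $P_n'\le2Q_n'$ and $C_n(P',Q')\ge C_n(P,Q)/k^2$. In particular, $W_n(1)\ge C_n(P,Q)/k^2$.*

**Proof.** Put $Q^i=Q+(i/k)(P-Q)$. The pairs $(Q^1,Q^0)$ and $(Q^{i\pm1},Q^i)$, $1\le i<k$, have likelihood ratio at most $2$. Let $w/n$ be the largest of their costs.

Let $g$ attain $C_n(P,Q)$ and set $\phi_i=V_n^{Q^i}-\mathbf E_{Q^i}U_n(g)$. Then $\phi_0=0$ and $\phi_1\le w$. The second difference $\phi_{i+1}+\phi_{i-1}-2\phi_i$ is the sum of the losses of a $Q^i$-optimal strategy under $Q^{i+1}$ and $Q^{i-1}$, so it is at most $2w$. Hence $nC_n(P,Q)=\phi_k\le k^2w$. □

## 3. Relative entropy and continuation values

Given $Q$ and $n$, let $v_t(a)$ be the value of stages $t+1,\dots,n$ under $Q$, conditional on $\omega_t$, for an agent who played $a$ at stage $t$.

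**Proposition 4.** *Let $g$ be $Q$-optimal and let $f$ be any strategy. If $|v_t(f_t)-v_t(g_t)|\le B$ holds $Q$-a.s. for all $t$, then*
$$\mathbf E_P[U_n(f)-U_n(g)]\le(4\|\pi\|+2B)\,nE_n(P,Q).$$

**Proof.** The variables $\Delta_t(f)=u_t(f)+v_t(f_t)-v_{t-1}(f_{t-1})$ sum to $U_n(f)-V_n^Q$. Bellman's equation gives $\mathbf E_Q[\Delta_t(f)|\omega_{t-1}]\le0$. Since $g$ is optimal, equality holds for $g$, $Q$-a.s.

Given $\omega_{t-1}$, the difference $\Delta_t(f)-\Delta_t(g)$ is a constant plus a function of $x_t$ bounded by $2\|\pi\|+B$. Replacing $Q$ by $P$ thus raises its conditional expectation by at most $(4\|\pi\|+2B)e_t$. Take $P$-expectations and sum over $t$. □

If all adjustment costs are finite, the hypothesis holds with $B=D$.

**Corollary 5.** *If $\kappa$ is finite, then $C_n(P,Q)\le(4\|\pi\|+2D)E_n(P,Q)$.*

**Remark 6.** For $D=0$ this is the bound in Theorem 16(2) of Gossner and Tomala (2008). The proof adapts the telescoping argument used in reinforcement learning, where a diameter controls differences of values (see Jaksch et al., 2010).

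## 4. When the cost of learning vanishes

**Definition 7.** A class $K$ is *sufficient* if $\sup_{n,Q}\big(V_n^Q-V_n^Q(K)\big)<\infty$.

**Theorem 8.**

(1) *Suppose some class is sufficient. Write $L=P(\omega_n)/Q(\omega_n)$. For all $n,P,Q$ and $M\ge1$,*
$$C_n(P,Q)\le c\left(\sqrt{\frac{1+d(P_n\|Q_n)}n}+\frac Mn+P(L>M)\right). \tag{3}$$
*Consequently, $W_n(H)\le cH/\ln n$ for $n\ge2$ and $H\ge1$.*

(2) *If no class is sufficient, then $\liminf_nW_n(1)>0$. This remains true if the supremum is restricted to pairs with $P_n\le2Q_n$.*

The first part rests on a bound on the value of knowing which component of a mixture is true.

**Lemma 9.** *Suppose some class is sufficient, and $Q=\lambda P+(1-\lambda)\tilde P$ with $0<\lambda\le1$. Then*
$$\lambda nC_n(P,Q)\le\lambda V_n^P+(1-\lambda)V_n^{\tilde P}-V_n^Q\le c\big(1+\lambda nE_n(P,Q)\big),$$
*and the last expression is at most $c\sqrt n$.*

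**Proof.** We may assume $\lambda<1$. The middle expression is the weighted average of the losses of any $Q$-optimal strategy under $P$ and $\tilde P$. Both losses are non-negative, which gives the first inequality.

Let $K$ be sufficient. Let $g^*$ be $Q$-optimal in the problem confined to $K$, from some initial action in $K$. Running $g^*$ from $a_0$ costs at most $D$ more. By sufficiency and Corollary 5,
$$V_n^{P'}-\mathbf E_{P'}U_n(g^*)\le c\big(1+nE_n(P',Q)\big)\qquad\text{for }P'\in\{P,\tilde P\}.$$
At each history $\omega$,
$$\lambda P(\omega)\big(P(\cdot|\omega)-Q(\cdot|\omega)\big)+(1-\lambda)\tilde P(\omega)\big(\tilde P(\cdot|\omega)-Q(\cdot|\omega)\big)=0,$$
so $(1-\lambda)E_n(\tilde P,Q)=\lambda E_n(P,Q)$. Averaging the two bounds and using $\mathbf E_QU_n(g^*)\le V_n^Q$ gives the second inequality.

Finally, (1) gives $\lambda nE_n(P,Q)\le\lambda\sqrt{n\ln(1/\lambda)}\le\sqrt n$. □

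**Proof of Theorem 8(1).** Write $d=d(P_n\|Q_n)$ and $s=P(L\le M)$. We may assume $s>0$. The law $P'=P(\cdot\,|L\le M)$ satisfies $Q_n\ge(s/M)P_n'$. Convexity and Lemma 9 give
$$C_n(P,Q)\le sC_n(P',Q)+c(1-s)\le c\big(sE_n(P',Q)+M/n+1-s\big).$$
Since $M\ge1$,
$$s\,d(P_n'\|Q_n)=\mathbf E_P[\mathbf 1_{\{L\le M\}}\ln L]+s\ln(1/s)\le d+1,$$
and (3) follows from (1).

The negative part of $\ln L$ has $P$-expectation at most $1$, so $P(L>M)\ln M\le d+1$. Taking $M=\sqrt n$ gives the bound on $W_n$. □

For the second part, we first show that an unbounded shortfall can be made linear.

**Lemma 10.** *If $K$ is not sufficient, there is $\gamma>0$ such that, for all large $m$, some law $R$ on $X^m$ satisfies*
$$\max_{K'}V_m^R(K')\ge V_m^R(K)+\gamma m .$$

**Proof.** For a bounded stopping time $\tau\ge1$, define $V_\tau^Q(K)$ by counting payoffs up to $\tau$. We claim that
$$V_\tau^Q(K')>V_\tau^Q(K)+D+1\qquad\text{for some }Q,\ \tau,\ K'. \tag{4}$$
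Suppose not. Cut the play of any $n$-stage strategy into its sojourns in successive classes. There are at most $N$ of them. The last stage of each is a stopping time, because $f_{t+1}$ is a function of $\omega_t$.

At the start of each sojourn, an agent confined to $K$ can adopt his best strategy for the conditional law and that stopping time. He loses at most $D+1$ in conditional expectation, plus $D$ for the first adjustment. Hence $V_n^Q(K)\ge V_n^Q-N(2D+1)$ for all $n,Q$, a contradiction.

Take $Q,\tau,K'$ as in (4), with $\tau\le T$. Concatenate independent copies of the word $\omega_\tau$, and let $R$ be the law of the first $m$ letters. The agent can recognize the end of each word. The number $\nu$ of words begun by stage $m$ is at least $m/T$, and the event $\{\nu\ge i\}$ depends only on the first $i-1$ words. Summing over words and correcting for the last one,
$$V_m^R(K)\le\mathbf E\nu\cdot V_\tau^Q(K)+T\|\pi\|,\qquad V_m^R(K')\ge\mathbf E\nu\cdot\big(V_\tau^Q(K')-D\big)-T\|\pi\|.$$
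The difference is at least $m/T-2T\|\pi\|$. □

**Lemma 11.** *Consider $\ell$ consecutive blocks of $m$ stages, each with law $R$ and independent of the past. Given a strategy, let $K_i$ be the class of its first action in block $i$. Its expected payoff over these blocks is at most*
$$\sum_{i=1}^\ell\mathbf E\,V_m^R(K_i)+2Nm\|\pi\|.$$
*An agent who can reach $K$ at the start can earn at least $\ell\,(V_m^R(K)-D)$.*

**Proof.** Within block $i$, modify the strategy so that it stops moving when it is about to leave $K_i$. The modified strategy earns at most $V_m^R(K_i)$ in conditional expectation. The original earns at most $2m\|\pi\|$ more, and only in blocks where it changes class. For the second assertion, repeat an optimal strategy for $V_m^R(K)$. □

**Proof of Theorem 8(2).** By Lemma 10, there is $\gamma>0$ such that, for all large $m$, each class $K$ has a law $R_K$ on $X^m$ under which it falls short of the best class by at least $\gamma m$. Put $k=2N^2$. Fix an integer $h\ge2$, and then such an $m$, with
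$$\frac\gamma{2N}\Big(1-\frac1h\Big)-\frac{2\|\pi\|}h\ge\frac\gamma{4N},\qquad \frac Dm<\frac\gamma{4Nh^k}.$$
Let $t_0=0$ and $t_j=mh^j\lfloor n/(mh^k)\rfloor$ for $1\le j\le k$. Phase $j$ consists of the stages in $(t_{j-1},t_j]$.

To a sequence of classes $(K^1,\dots,K^j)$ with $j\le k$, associate a process of independent blocks of length $m$. The blocks have law $R_{K^i}$ in each phase $i<j$, and law $R_{K^j}$ from phase $j$ until the horizon. Let $Q$ be the uniform mixture of these processes, of which there are at most $kN^k$. Let $g$ be $Q$-optimal.

To find a process on which $g$ does badly, draw $K^1,\dots,K^k$ independently and uniformly, and run $g$ on the associated process. The action held just before phase $j$ is independent of $K^j$, so it belongs to $K^j$ with probability $1/N$. This happens in $2N$ phases on average, while fewer than $N$ phases contain a change of class.

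Hence, for some $j$, the whole of phase $j$ is spent in $K^j$ with probability at least $N/k=1/(2N)$. This event does not involve later phases. We can therefore fix $(K^1,\dots,K^j)$ so that it has probability at least $1/(2N)$ under the associated process $P$.

An agent who knows $P$ can stay at $a_0$ through stage $t_{j-1}$ and then move to the best class for $R_{K^j}$. Comparing him with $g$ by Lemma 11,
$$nC_n(P,Q)\ge\frac\gamma{2N}(t_j-t_{j-1})-2\|\pi\|t_{j-1}-\frac{Dn}m-O(1)\ge n\Big(\frac\gamma{4Nh^k}-\frac Dm\Big)-O(1).$$
Since $P_n\le kN^kQ_n$, Lemma 3 concludes the proof. □

**Remark 12.** The first inequality of Lemma 9 is the mixture argument of Hutter (2002). Ryabko and Hutter (2008) give recoverability conditions under which asymptotically optimal policies exist in general environments. In the present model, Theorem 8 gives a necessary and sufficient condition, with a rate. If some class is sufficient and $Q\ge\lambda P$ for a fixed $\lambda>0$ (a grain of truth), then (3) with $M=1/\lambda$ gives $C_n(P,Q)=O(n^{-1/2})$.

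## 5. Classification of the rates

**Definition 13.**

- An outcome $x_0$ is *idle* if $\pi(a,x_0)$ does not depend on $a$.
- An action $a^*$ is *dominant* if $\pi(a^*,x)\ge\pi(a,x)$ for all $a,x$. An action $a$ is *free* if $\kappa(a_0,a)=0$.
- An action is *safe* if a sufficient class is reachable from it.
- A problem with a sufficient class has a *trap* if, for some horizon and some belief, no strategy that uses only safe actions is optimal.

When $x_0$ is idle, we subtract a constant from $\pi$ so that $\pi(\cdot,x_0)=0$. The class of a dominant action is always sufficient. By (2),
$$|V_n^Q(a)-V_n^Q|\le c\qquad\text{for all $n$, $Q$ and all safe $a$.} \tag{5}$$

**Theorem 14.** *Suppose some outcome is idle. For all large $n$ and all $H\in[1,n]$, we have $w/c\le W_n(H)\le cw$, where $w$ is given by the following exhaustive and mutually exclusive cases.*

| Case | Problem | $w$ |
|---|---|---|
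| (a) | A free dominant action | $0$ |
| (b) | A dominant action, but no free one, and no trap | $H/n$ |
| (c) | A sufficient class, no dominant action and no trap | $\sqrt{H/n}$ |
| (d) | A sufficient class and a trap | $\min\{1,H/\ln n\}$ |
| (e) | No sufficient class | $1$ |

Theorem 8 gives case (e) and the upper bound in (d). The rest is proved in Sections 5.1–5.3.

**Remark 15.** Constant sequences of outcomes show that a sufficient class $K$ satisfies
$$\max_{a\in K}\pi(a,x)=\max_{a\in A}\pi(a,x)\qquad\text{for every }x. \tag{6}$$
Thus, if every move is irreversible, a sufficient class exists if and only if a dominant action does. If $\kappa$ is finite, the single class is sufficient and there is no trap. If $\kappa$ takes only the values $0$ and $\infty$, a class is sufficient if and only if it contains a best reply to each distribution on $X$, and there is no trap.

The form of Theorem 14 recalls the classification of partial monitoring games by Bartók et al. (2014). Their rates come from limited observation, whereas here every outcome is observed.

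### 5.1. Problems without a dominant action

**Proposition 16.** *In any problem without a dominant action, $W_n(H)\ge c^{-1}\sqrt{H/n}$ for all large $n$ and all $H\in[1,n]$.*

**Proof.** By Theorem 8(2), we may assume that some class $K$ is sufficient. By (6), there is $\gamma>0$ such that each $b\in K$ earns, at some outcome, at least $\gamma$ less than the best action of $K$. In particular $|X|\ge2$. Until the last paragraph we work in the problem confined to $K$, from a fixed initial action.

We construct a belief under which the agent is often indifferent. The point of indifference depends on the action he holds, so the process will guess that action at random.

*The belief.* For each $x$, choose a full-support law $q^x$ so close to the point mass $\delta_x$ that every best reply to $q^x$ is also best at $x$. Choose $\ell_1$ so large that playing only actions that are not best replies to $q^x$ for $\ell_1$ stages loses more than $2D$ in expected $\pi$-payoff. Fix $\ell_2$ and a surjection $X^{\ell_2}\to K$.

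A *run of type $x$* consists of $\ell_1+\ell_2$ independent draws from $q^x$. Its last $\ell_2$ outcomes *name* an action through the surjection. Each action is named with probability at least some $\alpha>0$.

Under $Q$, an initial run of a fixed type is followed by as many *rounds* as fit in $n$ stages, say $k$. Round $j$ consists of one *test* stage, followed by a run whose type is the outcome of the test. The test has law $q_{j,\theta}$, where $\theta$ is the action named by the preceding run. Any remaining outcomes are independent and uniform.

**Claim 17.** *Whatever the test laws, at the start of a run of type $x$ it is optimal, from any action, to move to some best reply to $q^x$ and hold it throughout the run.*

*Proof of the claim.* The first $\ell_1$ outcomes of the run carry no information about later ones, so some optimal strategy ignores them. Its first $\ell_1$ actions are then deterministic. One of them, say $b'$, is a best reply to $q^x$. Otherwise a detour through a best reply, which adds at most $2D$ in adjustment costs, would do better.

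Now move to $b'$ at once, hold it through the run, and then resume the strategy. This does not lower the expected $\pi$-payoff. By the triangle inequality, it does not raise adjustment costs. □

*The test laws.* We define them by backward induction on $j$. Let $v^x(b)$ be the continuation value after test $j$, when its outcome is $x$ and $b$ was played. An agent who holds $\theta$ and plays $b$ at the test obtains
$$y(b,x)=-\kappa(\theta,b)+\pi(b,x)+v^x(b).$$
We extend $y(b,\cdot)$ linearly to signed measures on $X$. For each $x$, the numbers $y(b,x)$ differ by at most $\Lambda=2\|\pi\|+2D$.

Let $\bar q$ be uniform on $X$, let $b$ maximize $y(\cdot,\bar q)$, and let $x$ be an outcome at which $b$ falls short by $\gamma$. By the claim, $v^x(b)\le v^x(b')-\kappa(b,b')$ for some $b'$ that is best at $x$. The triangle inequality then gives $y(b',x)\ge y(b,x)+\gamma$.

Put $z=\delta_x-\bar q$ and $s_0=(\Lambda+\gamma/2)/(\Lambda+\gamma)<1$. The function
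$$s\mapsto\max_{a\in K}\big[y(a,\bar q+sz)-y(b,\bar q+sz)\big]$$
is the upper envelope of $|K|$ affine functions. The zero function is active at $s=0$, and the envelope is at least $\gamma/2$ at $s_0$. So at some $s\in[0,s_0]$ there are two maximizers $b^+,b^-$ with
$$y(b^+,z)-y(b^-,z)\ge\beta:=\gamma/(2|K|).$$
Set $q_{j,\theta}=\bar q+sz$ and $z_{j,\theta}=z$. All coordinates of $q_{j,\theta}$ are at least $\eta=(1-s_0)/|X|$.

*The true law.* We use random signs, as in the method of Assouad (1983). Let $\varepsilon=\eta\sqrt{H/n}$. For $\sigma\in\{-1,1\}^k$, define $P^\sigma$ like $Q$, with test laws $q_{j,\theta}+\varepsilon\sigma_jz_{j,\theta}$. The average of the $P^\sigma$ is $Q$. The chain rule and the inequality $d(p\|q)\le\sum_x(p(x)-q(x))^2/q(x)$ give
$$d(P_n^\sigma\|Q_n)\le k\varepsilon^2/\eta\le H .$$

An agent who knows $\sigma$ can play as follows. During runs he follows Claim 17. At test $j$, if he holds the named action, he plays $b^+$ or $b^-$ according to $\sigma_j$. At all other stages he takes an action that is optimal under $Q$.

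Draw $\sigma$ uniformly, and track his accumulated payoff plus his continuation value under $Q$. The sign $\sigma_j$ is independent of all earlier outcomes and signs. The expected increment is therefore zero, except at tests where he holds the named action. There it equals
$$\tfrac\varepsilon2\big(y(b^+,z)-y(b^-,z)\big)\ge\varepsilon\beta/2 .$$
The action he holds was chosen before the preceding run, so it is the named one with probability at least $\alpha$. On average over $\sigma$, the value under $P^\sigma$ thus exceeds the value under $Q$ by at least $k\alpha\beta\varepsilon/2$.

Since $K$ is sufficient, the same holds in the original problem up to an additive constant. A $Q$-optimal strategy earns $V_n^Q$ on average over $\sigma$. Hence $nC_n(P^\sigma,Q)\ge k\alpha\beta\varepsilon/2-c$ for some $\sigma$. As $k$ is of order $n$, this is at least $\sqrt{nH}/c$ for large $n$. □

### 5.2. Problems with a trap

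**Proposition 18.** *Suppose there are an idle outcome, a sufficient class and a trap. Then $W_n(H)\ge c^{-1}\min\{1,H/\ln n\}$ for all large $n$ and all $H\ge1$.*

**Proof.** Let $K^*$ be sufficient. By (2), no class exceeds $K^*$ in value by more than a constant, under any law. Concatenate independently the laws of Lemma 10, one for each class that is not sufficient, with a large common length. This gives a fixed $m$ and a law $R$ on $X^m$ such that
$$V_m^R(K)\le V_m^R(K^*)-D-1\qquad\text{whenever $K$ is not sufficient.}$$
Let $R^\infty$ be the process of independent $R$-blocks. An agent who starts from an unsafe action never visits a sufficient class. By Lemma 11, over $t$ stages of $R^\infty$ he earns at least $t/m-c$ less than can be earned from $a_0$.

Since there is a trap, there are $m_0$, a law $Q^0$ on $X^{m_0}$ and $\mu>0$ such that strategies using only safe actions earn at most $V_{m_0}^{Q^0}-\mu$. Put $\rho=\mu/(3n\|\pi\|)$. Under $Q$, the first $m_0$ outcomes have law $Q^0$. Independently of them, the process then follows $R^\infty$ with probability $\rho$, and is idle forever otherwise.

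Let $g$ be $Q$-optimal. If $g_{m_0}$ were almost surely safe, so would be all earlier actions, and $g$ would earn at most $V_{m_0}^{Q^0}-\mu+\mu/3$. But playing optimally for $Q^0$ and never moving afterwards earns at least $V_{m_0}^{Q^0}-\mu/3$. So $g_{m_0}$ is unsafe along some history $\omega_{m_0}$ of positive $Q^0$-probability.

Let $P'$ produce this history and then follow $R^\infty$. Then
$$P_n'\le cn\,Q_n,\qquad V_n^{P'}-\mathbf E_{P'}U_n(g)\ge n/m-c .$$
For $0<s\le1$, let $P=sP'+(1-s)Q$. By convexity, $d(P_n\|Q_n)\le2s\ln n$ for large $n$. Lemma 9, applied to this mixture, gives $V_n^P\ge sV_n^{P'}+(1-s)V_n^Q-c\sqrt n$. Therefore
$$C_n(P,Q)\ge s/m-c/\sqrt n. \tag{7}$$
Take $s=\min\{1,H/(2\ln n)\}$. □

**Remark 19.** In these problems, the square root rate requires a second moment of the likelihood ratio. If $\mathbf E_QL^r$ is bounded for some $r\in(1,2]$, then (3) with $M=n^{1/r}$ gives $C_n=O(n^{-(1-1/r)})$. For $r<2$ this order is attained: the choice $s=n^{-(1-1/r)}$ in (7) keeps $\mathbf E_QL^r$ bounded.

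### 5.3. Problems without a trap

Even without a trap, an optimal strategy may take an unsafe action when indifferent. The next lemma shows that its continuation value then stays close to that of the safe actions.

**Lemma 20.** *Suppose there are an idle outcome and a sufficient class, but no trap. For all $n$ and $Q$, every $Q$-optimal $g$ satisfies*
$$v_t(g_t)\ge v_t(a_0)-c\qquad Q\text{-a.s., for all }t. \tag{8}$$

**Proof.** Fix $\omega_t$ with $Q(\omega_t)>0$. Let $J(f)$ be the $Q$-expected payoff of $f$ when the stages following $\omega_t$ are omitted. Let $Q'$ agree with $Q$, except that the process is idle forever after $\omega_t$. Then $\mathbf E_{Q'}U_n(f)\le J(f)$, with equality if $f$ stops moving after $\omega_t$. Hence every $Q'$-optimal strategy maximizes $J$.

As there is no trap, some $f$ using only safe actions has $J(f)\ge J(g)$. Modify $f$ to continue optimally under $Q$ after $\omega_t$. The optimality of $g$ gives
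$$J(f)+Q(\omega_t)v_t(f_t)\le J(g)+Q(\omega_t)v_t(g_t).$$
So $v_t(g_t)\ge v_t(f_t)$, and (5) applies to the safe action $f_t$. □

**Proof of Theorem 14.** Cases (d) and (e) follow from Theorem 8 and Proposition 18.

*Case (c).* Proposition 16 is the lower bound. For the upper bound, let $f$ be the best strategy under $P$ among those that play in a given sufficient class. It earns at least $V_n^P-c$. By (2), (5) and (8), Proposition 4 applies with a constant $B$. Hence $C_n(P,Q)\le c\,(E_n(P,Q)+1/n)$, and (1) gives the result.

*Case (a), and the upper bound in (b).* Let $a^*$ be dominant and let $g$ be $Q$-optimal. Put
$$z_t=\pi(a^*,x_t)-u_t(g)\in[0,2\|\pi\|+D],\qquad Z=\sum_{t=1}^nz_t .$$
The loss of $g$ under $P$ is at most $\mathbf E_PZ$. If $a^*$ is free, then $\mathbf E_QZ=0$, so $Z=0$ almost surely under $Q$ and hence under $P$. This proves (a).

In case (b), inequalities (2) and (8) give
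$$\mathbf E_Q\Big[\sum_{s\ge t}z_s\,\Big|\,\omega_t\Big]=z_t+v_t(a^*)-v_t(g_t)\le B$$
for a constant $B$. As in the lemma of Khas'minskii (1959), successive conditioning yields
$$\mathbf E_QZ^k\le k!\ \mathbf E_Q\sum_{t_1\le\dots\le t_k}z_{t_1}\cdots z_{t_k}\le k!\,B^k .$$
Thus $\mathbf E_Qe^{Z/(2B)}\le2$. The entropy inequality $\mathbf E_PY\le d(P_n\|Q_n)+\ln\mathbf E_Qe^Y$ gives $\mathbf E_PZ\le2B(H+\ln2)$.

*The lower bound in (b).* Let $\bar q$ be uniform on $X\setminus\{x_0\}$. No free action is dominant, so under $\bar q$ each free action earns at least some $\gamma>0$ less than $a^*$ per stage.

Under $Q$, each outcome is drawn from $\bar q$ with probability $\rho$ and equals $x_0$ otherwise, until $x_0$ first occurs. The process is idle from then on. Fix $\rho\le1/e$ so that $2\|\pi\|\rho/(1-\rho)$ is below every positive adjustment cost. A $Q$-optimal strategy then almost surely pays no adjustment cost. By the triangle inequality, it uses only free actions.

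Let $P$ draw $m\le n$ independent outcomes from $\bar q$ and be idle afterwards. Then
$$P_n\le\rho^{-(m+1)}Q_n,\qquad nC_n(P,Q)\ge\gamma m-D .$$
For $H$ above a suitable constant, take $m=\lfloor H/\ln(1/\rho)\rfloor-1$. For smaller $H\ge1$, fix $m$ with $\gamma m\ge D+1$ and apply Lemma 3. □

**Example 21** *(Choice of capacity).* Let $A=\{0,1,2\}$, $a_0=0$, $X=\{0,1\}$ and $\pi(a,x)=ax$. A small plant is free, $\kappa(0,1)=0$, and a large one costs $\kappa(0,2)=2$. No other move is possible.

The large plant is dominant and the small one is unsafe. The small plant is strictly best for a single stage of sure demand, so the problem is in case (d). Variants give the other four cases:

- Setting $\kappa(0,2)=0$ gives case (a).
- Allowing an upgrade at cost $\kappa(1,2)=2$ gives case (b).
- Adding the outcome $-1$ gives case (e).
- Adding the outcome $-1$ and making all adjustment costs finite gives case (c).

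**Example 22** *(A single pair for all horizons).* The worst pairs above depend on $n$, but slow learning also occurs for fixed pairs. In the problem of Example 21, let demand equal $1$ for the first $T$ stages and $0$ afterwards. Let $Q(T=2^j)=8^{-j}$ for $j\ge2$, with the remaining mass on $T=1$.

Since $\mathbf E_Q(T-1)\le1/12$, building the small plant at once earns at least $1$, and any other first action earns at most $1/6$. The agent builds the small plant at every horizon. Comparison with the large plant gives
$$C_n(P,Q)\ge P(T\ge n)-2/n .$$
If $P(T=2^j)$ is proportional to $(j\ln j)^{-2}$ for $j\ge2$, then $\sup_nd(P_n\|Q_n)<\infty$, yet $C_n(P,Q)$ is at least of order $1/(\ln n\,(\ln\ln n)^2)$. If $T=\infty$ under $P$, then $d(P_n\|Q_n)=O(\ln n)$, as in parametric estimation, and $C_n(P,Q)\ge1-2/n$.

### 5.4. Generic payoffs

We finally drop the idle outcome.

**Proposition 23.** *Fix $X$, $A$, $a_0$ and $\kappa$. For Lebesgue-almost every $\pi$, the following holds for large $n$, uniformly in $H\in[1,n]$. If there is a dominant action, $W_n(H)=0$. Otherwise $W_n(H)$ has order $\sqrt{H/n}$ if some class is sufficient, and order $1$ if none is.*

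**Proof.** For distinct classes, let
$$\Gamma(K,K')=\limsup_m\frac1m\sup_R\big(V_m^R(K)-V_m^R(K')\big).$$
This is a Lipschitz function of $\pi$, and it increases by $s$ when $s$ is added to all payoffs in $K$. By Fubini's theorem, for almost every $\pi$ no $\Gamma(K,K')$ is zero and the entries of $\pi$ are distinct.

A dominant action is then strictly best at every outcome. For large $n$, playing it throughout is optimal along every sequence of outcomes, so $W_n(H)=0$.

By Theorem 8(2) and Proposition 16, it remains to prove the upper bound when a class $K^*$ is sufficient. In that case $\Gamma(K,K^*)<-s$ for some $s>0$ and all $K\ne K^*$. By Lemma 10, $K^*$ remains sufficient when $s$ is added to all payoffs outside it. Hence, in the original problem,
$$V_m^Q(a)\le V_m^Q(K^*)+c-sm$$
whenever $K^*$ is not reachable from $a$. By (2), an optimal strategy can give up access to $K^*$ only when the number of remaining stages is bounded by a constant. So (8) holds, and the argument for case (c) of Theorem 14 applies. □

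**Remark 24.** Theorem 8 and Proposition 16 hold for all problems. The exact rates are established here only under the hypotheses of Theorem 14 or Proposition 23. We do not know whether other rates occur on the remaining null set of payoff functions.
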